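# A Sharp Computational Threshold for Additive Single–Index Cointegrating Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Index models bring many integrated regressors into a nonlinear cointegrating regression. When the link is integrable, few observations carry any signal, and the available limit theory does not say whether the index can be found without exhaustive search.

This paper locates the threshold. Take $d=n^{\alpha+o(1)}$ Gaussian random walk regressors with $0<\alpha<1/2$, a link $\gamma g$ with small loading $\gamma$, and errors with Fisher information $\mathcal I$. Put $\beta=\mathcal I\gamma^2(\int g)^2\log(n/d^2)/(2\pi)$. If $\beta>1$, an estimator built from a bounded score recovers the index in $O(nd)$ operations. The same estimator recovers several distinct indices without knowing their number or their links.

If $\beta<1$ and $g$ is even, no polynomial of degree at most $d/\log^{21}n$ in the regressors separates cointegration from spurious regression, even when its coefficients are arbitrary functions of the responses. Polynomial estimators of the index fail as well, up to a degree that is a positive power of $n$. Exhaustive search nevertheless succeeds down to $\gamma^2=d\log^5n/\sqrt n$.

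**Key words**: Additive single–index models; computational threshold; low-degree polynomials; nonstationary time series; robust score

## 1 Introduction

Empirical work in economics and finance often involves many persistent predictors, a weak and possibly nonlinear signal, and heavy-tailed errors. Index models address the first two features and robust estimation addresses the third. One challenge remains after a limit theory has been established: the estimator has to be computed, and its objective function is not convex.

Dong, Gao, Peng and Tu (2023) develop robust M–estimation for additive single–index cointegrating models. They list computational tractability among their aims and stress that the number of regressors may be very large, although their theory keeps it fixed. This paper asks when the two aims are compatible. We study the integrable part of their model,
$$y_t=\sum_{j=1}^p\gamma_j\,g_j(x_t^\top\theta_j)+e_t,\qquad x_t=x_{t-1}+w_t,\qquad 1\le t\le n,\tag{1.1}$$
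where $x_t\in\mathbb R^d$, $d$ diverges with $n$, and the $\theta_j$ are unknown unit vectors.

Two features make (1.1) hard to fit. Each component is active at only about $\sqrt n$ dates. Moreover, two well separated directions share only about $\log n$ active dates, so a wrong direction reveals almost nothing about the right one. Dong et al. (2023) impose a common index on all integrable components, and describe distinct indices as a technical bottleneck. It turns out that the logarithmic overlap of distinct indices decides the computational question.

Let $\psi$ be a bounded score, such as a subgradient of the least absolute deviation (LAD), quantile or Huber loss $\rho$. Let $a_1=\mathbb E\psi^2(e_t)$ and $a_2=\mathbb E\rho''(e_t)$, the latter in the generalized function sense. The main findings are as follows.

(i) For small loadings, all the indices are recovered in time linear in the size of the data as soon as
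$$\frac{a_2^2}{a_1}\cdot\frac{\gamma_j^2(\int g_j)^2}{2\pi}\,\log\frac n{d^2}>1\qquad\text{for every }j.\tag{1.2}$$
The loss thus enters through its classical efficiency $a_2^2/a_1$, whose supremum over $\psi$ is the Fisher information $\mathcal I$. Fixed loadings are also covered.

(ii) The constant in (1.2) is exact. Suppose that the link is even and the inequality is reversed, with $\mathcal I$ in place of $a_2^2/a_1$. Then all statistics of low degree in the regressors fail, however they process the responses. Above the threshold, statistics of bounded degree succeed.

(iii) The obstruction is not a lack of information. Exhaustive search works for values of $\gamma^2$ that are smaller by a factor $n^{1/2-\alpha-o(1)}$.

The form of (1.2) has a simple explanation. From the responses alone, one can recognize that an index is near zero in a window of length $L$ once (1.2) holds with $L$ in place of $n/d^2$. The index returns to zero in about $\sqrt{n/L}$ such windows, and each gives one approximate linear restriction on $\theta_j$. Since $d$ restrictions are needed, $L$ cannot exceed $n/d^2$.

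Closely related econometric work includes Park and Phillips (2001), Chang and Park (2003) and Dong, Gao and Tjøstheim (2016), and Shi and Phillips (2012) on small loadings. These papers keep the dimension fixed and do not study computation. Computational gaps in index models are known for independent inputs; see Damian et al. (2024) and Defilippis et al. (2026). Bshouty et al. (2005) and Cornacchia et al. (2026) show that random walk inputs help in learning Boolean functions. We know of no earlier computational threshold for a cointegrating regression.

Several tools come from other fields. Detecting a hidden renewal process in noise goes back to Harris and Keane (1997). The multilinear form in Section 2 is adapted from work on disordered pinning by Giacomin, Lacoin and Toninelli (2011) and Berger and Lacoin (2018). The latter paper obtains the sharp constant for renewal processes; see also Caravenna, Sun and Zygouras (2017). Our second moment bound follows the pattern of the polymer moment calculations in Caravenna, Sun and Zygouras (2019) and Cosco and Zeitouni (2023). The low-degree framework is that of Hopkins and Steurer (2017), Kunisky, Wein and Bandeira (2022) and Schramm and Wein (2022), with conditioning on a typical event as in Bandeira et al. (2022). The main new step is Lemma A.3, which uses the splitting technique of Nummelin (1978) to show that below the threshold the responses reveal fewer than $d$ usable restrictions.

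Section 2 illustrates the method in a scalar model. Section 3 gives the assumptions, Section 4 the main results, and Section 5 concludes. Lemmas are stated in Appendix A and the main results are proved in Appendix B. Appendix C collects facts on Hermite expansions, and Appendix D proves the lemmas.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ the operator norm. For unit vectors, $\Delta(v,v')=\min(\|v-v'\|,\|v+v'\|)$. Positive constants $c,C$ do not depend on $n$ and may change between appearances. Inequalities are asserted for large $n$, and w.p.a.1 means with probability approaching one.

## 2 Robust scores and hidden return times

To show the essence of the method, consider
$$y_t=\gamma g(u_t)+e_t,\qquad 0<\gamma\le1,\tag{2.1}$$
where $u_t$ is an *unobserved* random walk with $N(0,1)$ increments.

**Assumption 2.1.**

(a) *The errors are i.i.d. and independent of the regressors. Their density $f$ is absolutely continuous, with $\int|f'|<\infty$.*

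(b) *The function $\psi$ is bounded and measurable, with $\mathbb E\psi(e_t)=0$, $a_1=\mathbb E\psi^2(e_t)>0$ and $a_2=-\int\psi f'>0$.*

(c) $|g(u)|\le Ce^{-c|u|}$.

No moment of $e_t$ is required. Part (a) gives
$$\int|f(y-s)-f(y)|\,dy\le C|s|,\tag{2.2}$$
so $\Psi(s)=\mathbb E\psi(e_t+s)$ is Lipschitz, with $\Psi(0)=0$ and $\Psi'(0)=a_2$. We measure the signal by
$$\mu=\frac1{\sqrt{2\pi a_1}}\int\Psi(\gamma g(u))\,du.\tag{2.3}$$
If $\gamma\to0$ and $\int g\ne0$, then $\mu^2\sim(a_2^2/a_1)\gamma^2(\int g)^2/(2\pi)$.

Fix $\epsilon\in(0,1/4]$ and an integer $L$ with $n^c\le L\le n$. Put
$$L_0=\lceil\log^2n\rceil,\qquad H=\sum_{v=L_0}^L\frac1v,\qquad q=\Big\lceil\frac{8\log n}{\log(1+\epsilon/3)}\Big\rceil,\qquad \tau=n^3H^{q/2}.$$
With $\xi_t=\psi(y_t)/\sqrt{a_1}$, define
$$Y_s=\sum_{s=t_0<t_1<\dots<t_q}\ \prod_{i=1}^q\frac{\xi_{t_i}}{\sqrt{t_i-t_{i-1}}},\tag{2.4}$$
where the sum runs over chains whose gaps $t_i-t_{i-1}$ all lie in $[L_0,L]$. Starting from the constant sequence 1, all the $Y_s$ are obtained by repeating $q$ times a multiplication by $\xi$ followed by a truncated half-order integration. With the fast Fourier transform this takes $O(n\log^2n)$ operations.

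**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(1) If $y_t=e_t$ for all $t$, then $\mathbb EY_0^2=H^q$, and hence $\mathbb P(|Y_0|>\tau)\le n^{-6}$.*

*(2) In model (2.1), suppose that $|\mu|\ge c\gamma$ and $\mu^2H\ge1+\epsilon/3$. Then, uniformly over starting points $|u_0|\le1$,*
$$\mathbb EY_0=(\mu H)^q(1+o(1)),\qquad \mathbb EY_0^2\le(\mu H)^{2q}e^{C\sqrt{\log n}},$$
*and $\mathbb P(|Y_0|>\tau)\ge e^{-C\sqrt{\log n}}$.*

**Remark 2.1.** Each observation may be almost uninformative, since $\gamma^2$ can be of order $1/\log n$. Yet no false alarm occurs anywhere in the sample, while a return to zero is flagged with probability $n^{-o(1)}$. The unit root matters here: the probability of a return after $v$ steps is of order $v^{-1/2}$, and the sum of its squares diverges logarithmically.

## 3 Assumptions in model (1.1)

**Assumption 3.1.**

(i) *$x_0=0$, the $w_t$ are i.i.d. $N(0,I_d)$, and $\log d/\log n\to\alpha\in(0,1/2)$.*

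(ii) *The number $p$ and the links $g_j$ are fixed, and each $g_j$ satisfies Assumption 2.1(c). The loadings $\gamma_j\in(0,1]$ and the unit vectors $\theta_j$ may depend on $n$, and $|\theta_j^\top\theta_k|\le1-c$ for $j\ne k$.*

Components that share an index are merged into one link. The design is narrower than the linear process of Dong et al. (2023), and their stationary regressors are omitted. It serves as a benchmark in which the constant can be determined exactly.

Let $\mu_j$ be given by (2.3) with $\gamma_jg_j$ in place of $\gamma g$. The next two assumptions describe the two sides of the threshold.

**Assumption 3.2.** *For some $\epsilon\in(0,1/4]$ and every $j$, $|\mu_j|\ge c\gamma_j$ and $\mu_j^2\log(n/d^2)\ge1+\epsilon$.*

For vanishing loadings this is (1.2), with a margin. For fixed loadings it holds whenever $\mu_j\ne0$.

**Assumption 3.3.**

(i) *$p=1$, the link $g$ is even, and $\int g\ne0$. The vector $\theta$ is uniform on the unit sphere and independent of the regressors and errors.*

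(ii) *$f>0$, and $\{f(\cdot-s)/f-1\}/s\to-f'/f$ in $L^2(f)$ as $s\to0$. Write $\mathcal I=\int (f')^2/f$.*

(iii) *$\limsup_n\beta_n<1$, where $\beta_n=\mathcal I\gamma^2(\int g)^2\log(n/d^2)/(2\pi)$.*

Part (i) covers the normal density link in Example 5.2 of Dong et al. (2023). Part (ii) holds for normal, Laplace, logistic, Student and Cauchy errors.

**Definition 3.1.** *Let $\mathbb P$ be the law of the model. Let $\mathbb Q$ be the law of the spurious regression, under which $x=(x_t)$ and $y=(y_t)$ are independent and have the same marginal laws as under $\mathbb P$. A statistic $F(x,y)$ belongs to $\mathcal P_D$ if, for every $y$, each of its entries is a polynomial of degree at most $D$ in $x$.*

The dependence on $y$ is unrestricted. The class therefore allows any robust transformation or filtering of the responses, followed for instance by weighted moments of the regressors and by power iterations.

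## 4 Asymptotic theory

### 4.1 Above the threshold

The estimator uses $\psi$, $a_1$ and $\epsilon$, but not $p$, the links or the loadings. Note that $a_1$ is known for the LAD and quantile losses. Put
$$L=\lceil(n/d^2)^{1-\epsilon/2}\rceil,\qquad\nu=\lceil(n/d^2)^{\epsilon/40}\rceil,\qquad T=qL,\qquad m=d\nu^2.$$
Then $\nu$ grows as a power of $n$, and $n/L\asymp d^2\nu^{20}$.

**Step 1.** Divide the sample into $\nu^4$ consecutive epochs of length $\ell=\lfloor n/\nu^4\rfloor$, discarding the remainder. Flag a date $s$ if $s$ and $s+T$ lie in the same epoch and $|Y_s|>\tau$.

**Step 2.** In each epoch, let $s_0$ be the first flagged date and $s_i$ the first flagged date not before $s_{i-1}+\nu T$. If $s_m$ exists, form
$$z_i=\frac{x_{s_i}-x_{s_{i-1}}}{\sqrt{s_i-s_{i-1}}},\qquad M=I_d-\frac1m\sum_{i=1}^mz_iz_i^\top .$$
If the largest eigenvalue of $M$ exceeds $1/2$, call a corresponding unit eigenvector a *candidate*.

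**Step 3.** Call a candidate *popular* if at least $\nu$ candidates lie within $\Delta$–distance $\nu^{-1/4}$ of it. Return a maximal set $\hat\theta_1,\dots,\hat\theta_{\hat p}$ of popular candidates whose mutual distances exceed $\nu^{-1/5}$.

Counting $O(d^3)$ for an eigendecomposition, the cost is $O(n\log^2n+\nu^6d^3+\nu^8d)=O(nd)$ arithmetic operations.

**Theorem 4.1.** *Let Assumptions 2.1, 3.1 and 3.2 hold. Then w.p.a.1 under $\mathbb P$, $\hat p=p$ and, after relabelling,*
$$\max_{1\le j\le p}\Delta(\hat\theta_j,\theta_j)\le2\nu^{-1/4}.$$
*Under $\mathbb Q$, $\hat p=0$ w.p.a.1.*

The procedure is thus also a consistent test of cointegration against spurious regression. Its core has bounded degree in the regressors.

**Corollary 4.1.** *In Theorem 4.1 let $p=1$. Let $M_*$ be the matrix $M$ of the first epoch in which it is defined, and let $M_*=0$ if there is none. For a large fixed integer $r$, the statistic $F=M_*^r\in\mathcal P_{2r}$ satisfies*
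$$\mathbb E_{\mathbb P}\|F-\theta\theta^\top\|^2\to0,\qquad\mathbb E_{\mathbb P}(\operatorname{tr}F-1)^2\to0,\qquad\mathbb E_{\mathbb Q}(\operatorname{tr}F)^2\to0 .$$

### 4.2 Below the threshold

**Theorem 4.2.** *Let Assumptions 2.1(a), 2.1(c), 3.1 and 3.3 hold.*

*(1) Let $D\le d/\log^{21}n$. Uniformly over scalar $F\in\mathcal P_D$ with finite variances,*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\big\{(\operatorname{Var}_{\mathbb P}F)^{1/2}+(\operatorname{Var}_{\mathbb Q}F)^{1/2}\big\}.$$

*(2) There is $\delta>0$ with the following property. If $F\in\mathcal P_D$ with $D\le n^{\delta/4}$ and $\mathbb E_{\mathbb P}\|F\|^2=O(1)$, then $F^\top\theta\to_P0$ when $F$ is a $d$–vector, and $\theta^\top F\theta\to_P0$ when $F$ is a $d\times d$ matrix.*

**Remark 4.1.** Theorem 4.2 is an unconditional statement about the classes $\mathcal P_D$. It is the customary evidence of computational hardness, but it does not exclude every polynomial time algorithm. Lattice methods, for example, beat low-degree polynomials in some noiseless problems (Zadik et al., 2022).

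The next result, proved by a standard argument, shows that the data do determine $\theta$ in this region. Let $\mathcal V$ be an $n^{-2}$–net of the unit sphere with at most $(3n^2)^d$ points, and let $\tilde\theta$ maximize over $\mathcal V$ the criterion
$$J(v)=\sum_{t=1}^n\Big\{g(x_t^\top v)\psi(y_t)-\frac{a_2\gamma}2g^2(x_t^\top v)\Big\}.$$

**Theorem 4.3.** *Let Assumptions 2.1 and 3.1 hold with $p=1$ and a nonzero Lipschitz link. Suppose that $\gamma\to0$ and $\gamma^2\ge d\log^5n/\sqrt n$. Then w.p.a.1 under $\mathbb P$, $\Delta(\tilde\theta,\theta)\le1/\log n$ and $J(\tilde\theta)>\gamma\sqrt n/\log n$. Under $\mathbb Q$, $J(\tilde\theta)\le\gamma\sqrt n/\log n$ w.p.a.1.*

Together these results give the phase transition.

**Corollary 4.2.** *Let Assumptions 2.1(a), 2.1(c), 3.1 and 3.3(i)–(ii) hold with a Lipschitz link, and let $\beta_n\to\beta\in(0,\infty)$.*

*(1) If $\beta>1$, the conclusions of Theorem 4.1 and Corollary 4.1 hold for a suitable bounded score.*

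*(2) If $\beta<1$, the conclusions of Theorem 4.2 hold, although exhaustive search is consistent.*

For example, take $N(0,\sigma^2)$ errors and the standard normal density as link. The critical value of $\gamma^2\log(n/d^2)$ is $2\pi\sigma^2$, and with the LAD score Theorem 4.1 applies above $\pi^2\sigma^2$.

## 5 Conclusion

For single–index cointegration with many regressors and an even integrable link, linear time recovery and the failure of low-degree methods meet at $\beta=1$. The positive result allows several distinct indices, unknown links and errors without moments. A robust loss moves the point at which it applies by the loss's efficiency factor.

The tuning constants were chosen to keep the proofs short, and no claim is made about finite samples or about the optimality of the rate in Theorem 4.1. The exact threshold for links that are not even remains open.

## Appendix A. Lemmas

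**Lemma A.1.** *Let $z_t$ be a Gaussian random walk in $\mathbb R^r$, $r\in\{1,2\}$, with fixed nonsingular increment covariance $\Sigma$ and $\|z_0\|\le2$. Put $\pi_v=(2\pi v)^{-r/2}(\det\Sigma)^{-1/2}$. Suppose that*
$$\Big|\int\phi_i\Big|\le b_i,\qquad\int(1+\|z\|)^2|\phi_i(z)|\,dz\le Bb_i,\qquad B\ge1 .$$
*For dates $0=t_0<t_1<\dots<t_k$ with gaps $v_i=t_i-t_{i-1}$,*
$$\Big|\mathbb E\prod_{i=1}^k\phi_i(z_{t_i})-\prod_{i=1}^k\pi_{v_i}\!\int\phi_i\Big|\le\prod_{i=1}^kb_i\pi_{v_i}\cdot\Big\{\prod_{i=1}^k\Big(1+\frac C{\sqrt{v_i}}\Big)-1\Big\},$$
*where $C$ depends only on $B$ and $\Sigma$. In particular, $|\mathbb E\prod_i\phi_i(z_{t_i})|\le\prod_ib_i\pi_{v_i}(1+C/\sqrt{v_i})$.*

**Lemma A.2.** *Let $u_t$ be a random walk with $N(0,1)$ increments and $u_0=0$.*

*(1) With probability $1-O(n^{-5})$, for all $0\le s<t\le n$, both $|u_t-u_s|$ and $\#\{r\in(s,t]:|u_r|\le1\}$ are at most $\sqrt{t-s}\,\log^2n$.*

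*(2) For $L\le n$, the expected number of blocks $(bL,(b+1)L]$, $0\le b\le n/L$, in which $u_t$ visits $[-1,1]$ is at most $C\sqrt{n/L}$.*

*(3) If $(u_t,\tilde u_t)$ is a Gaussian random walk with unit variances and correlation $\varrho\in(-1,1)$, then for $\eta>0$,*
$$\mathbb P\Big(\sum_{t\le n}e^{-c|u_t|-c|\tilde u_t|}>\frac{C\eta\log n}{\sqrt{1-\varrho^2}}\Big)\le2e^{-\eta}.$$

*(4) If $\phi\ge0$ is bounded and $0<\int\phi<\infty$, then $n^{-1/2}\sum_{t\le n}\phi(u_t)$ converges in distribution to an almost surely positive limit.*

For the last lemma, let $\mathsf h_{\mathbf a}$ be the orthonormal Hermite polynomials on $\mathbb R^N$, indexed by multi-indices $\mathbf a$. For a law $\Pi$ on $\mathbb R^N$ with finite moments, define
$$\lambda_k(\Pi)=\sum_{|\mathbf a|=k}\Big(\int\mathsf h_{\mathbf a}\,d\Pi\Big)^2,\qquad\Phi_\Pi(\varrho)=\sum_{k\ge0}\varrho^k\lambda_k(\Pi).$$

**Lemma A.3.** *Let the assumptions of Theorem 4.2 hold, and put $\omega=(\theta^\top w_t)_{t\le n}$. There are a constant $\delta\in(0,4\alpha/5)$, a random element $S$ and an event $\mathcal G$ with the following properties.*

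*(1) $S$ is a function of $\omega$, $y$ and independent auxiliary variables, and it includes $y$. The event $\mathcal G$ is determined by $S$, and $\mathbb P(\mathcal G)\to1$.*

*(2) On $\mathcal G$, the conditional law of $\omega$ given $S$ has $\lambda_k=0$ for odd $k$, and*
$$\lambda_k\le\big\{C\log^{20}n\cdot\max(1,\,dn^{-\delta}/k)\big\}^{k/2}\qquad\text{for all }k\ge1.$$

## Appendix B. Proofs of the main results

**Proof of Theorem 2.1.** (1) The $\xi_t$ are independent with mean zero and unit variance. Distinct chains in (2.4) are therefore orthogonal, and $\mathbb EY_0^2=H^q$. Chebyshev's inequality gives the tail bound.

(2) Put $h(u)=\Psi(\gamma g(u))/\sqrt{a_1}$ and $h_*(u)=\mathbb E\psi^2(e_t+\gamma g(u))/a_1-1$. By (2.2), both are bounded in absolute value by $C\gamma e^{-c|u|}$. Since $|\mu|\ge c\gamma$, Lemma A.1 applies with $b=\sqrt{2\pi}|\mu|$ for $h$ and with $b=C|\mu|$ for $h_*$.

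*First moment.* Given the walk, the $\xi_t$ are independent with means $h(u_t)$. As $\sum_{v\ge L_0}v^{-3/2}\le C/\log n$, Lemma A.1 gives
$$|\mathbb EY_0-(\mu H)^q|\le|\mu|^q\{(H+C/\log n)^q-H^q\}=o(|\mu H|^q),$$
because $q\asymp H\asymp\log n$.

*Second moment.* The square $Y_0^2$ is a sum over pairs of chains, numbered 1 and 2. Given the walk, a date in only one chain contributes $h(u_t)$, and a date in both contributes $1+h_*(u_t)$. Expand the latter factors. Each date in the union of the chains then has one of four types:

- $01$ or $02$, if it lies only in chain 1 or only in chain 2;
- $12$, if it lies in both and the term 1 is chosen;
- $012$, if it lies in both and $h_*$ is chosen.

Regard the digits as three lines, line 0 being the walk. The *wait* of a line at one of its dates is the time since its previous date, or since time 0. By Lemma A.1, each term of the expansion is bounded in absolute value by a product over its dates. At each date, every line present contributes $(\text{wait})^{-1/2}$. Line 0 contributes in addition $|\mu|\{1+C(\text{wait})^{-1/2}\}$, with a further constant factor for type $012$.

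A term is determined by its word of types, of length at most $2q$, and by the gaps between consecutive dates of the union. These gaps are at most $L$. Split the word into maximal runs of equal types.

At a date that continues a run, all waits equal the current gap, which lies in $[L_0,L]$. Summing over this gap gives at most
$$|\mu|(H+C)\ \text{ for types }01,\,02,\qquad H\ \text{ for type }12,\qquad C|\mu|\ \text{ for type }012.\tag{B.1}$$

Now take a date that starts a run. Let $v$ be its gap, and let $v'$ be the gap at the start of the preceding run, with $v'=1$ for the first run. Put $K(v',v)=v^{-1/2}(v+v')^{-1/2}$. There are two cases.

- The preceding run has a two-digit type. The line missing from it is present in every other type, and its wait is at least $v+v'$. The waits then contribute at most $K(v',v)$, with a spare factor $v^{-1/2}$ if the new type is $012$.
- The preceding run has type $012$. We use its spare factor $v'^{-1/2}$ and the inequality $v^{-1}v'^{-1/2}\le\sqrt2K(v',v)$.

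The last inequality with $v'=1$ also covers the first run. Each run start therefore contributes at most $CK(v',v)$, multiplied by $|\mu|$ unless its type is $12$.

For $0<a\le1/4$,
$$\sum_{v\ge1}K(v',v)v^{-a}\le v'^{-1/2}\sum_{v\le v'}v^{-1/2-a}+\sum_{v>v'}v^{-1-a}\le\frac Ca\,v'^{-a}.$$
Suppose there are $k$ runs, with starting gaps $v_1,\dots,v_k$ and $v_0=1$. Insert $1\le L^av_k^{-a}$ and sum from the last gap backwards. This gives
$$\sum_{v_1,\dots,v_k\le L}\ \prod_{i=1}^kK(v_{i-1},v_i)\le L^a(C/a)^k.\tag{B.2}$$

Take $a=H^{-1/2}$ and divide by $(\mu H)^{2q}$. Since each chain has $q$ dates, this amounts to dividing by $|\mu|H$ at each date of type $01$ or $02$, and by $\mu^2H^2$ at every other date. Because $\mu^2H\ge1$, (B.1) and (B.2) show that a continuing date then has weight at most $1+C/H$, and a run start has weight at most $C/\sqrt H$. Summing over all words,
$$\frac{\mathbb EY_0^2}{(\mu H)^{2q}}\le CqL^a\Big(1+\frac C{\sqrt H}\Big)^{2q}\le e^{C\sqrt{\log n}}.$$

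Finally, $|\mu H|^q=(\mu^2H)^{q/2}H^{q/2}\ge n\tau$. The Paley–Zygmund inequality applied to $|Y_0|$ completes the proof. ∎

**Proof of Theorem 4.1.** Replace each $g_j$ by $g_j\,1\{|u|\le\log^2n\}$. By (2.2), the law of the data changes by at most $Cne^{-c\log^2n}$ in total variation, and $\mu_j$ changes by a factor $1+o(1)$. We work with the truncated links. Since $H\sim\log L$ and $(1+\epsilon)(1-\epsilon/2)\ge1+3\epsilon/8$, we have $\mu_j^2H\ge1+\epsilon/3$.

Let $u_{jt}=x_t^\top\theta_j$. The *$j$-th oracle* runs Steps 1 and 2 on the responses $\gamma_jg_j(u_{jt})+e_t$. Let $\mathcal E$ be the event on which Lemma A.2(1) holds for every index and none of the statistics $|Y_s|$ computed from the errors alone exceeds $\tau$. By Theorem 2.1(1), $\mathbb P(\mathcal E)=1-O(n^{-5})$.

*(a) Oracle matrices are accurate.* On $\mathcal E$, if the $j$-th oracle flags $s$, then $|u_{jt}|\le\log^2n$ for some $t\in(s,s+T]$. Hence $|u_{js}|\le2\sqrt T\log^2n$, and so $|\theta_j^\top z_i|\le4\log^2n/\sqrt\nu$.

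The oracle's dates depend only on $(u_{jt},e_t)$, which is independent of the part of $x$ orthogonal to $\theta_j$. Given these dates, the projections of the $z_i$ on $\theta_j^\perp$ are thus i.i.d. standard normal. Their second moment matrix is within $C\sqrt{d/m}=C/\nu$ of $I_d-\theta_j\theta_j^\top$ in operator norm, with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). Bounding the cross terms by the Cauchy–Schwarz inequality, we find that with probability $1-O(n^{-5})$ every matrix formed by the $j$-th oracle satisfies
$$\|M-\theta_j\theta_j^\top\|_{op}\le\nu^{-1/3}.\tag{B.3}$$
Such a matrix yields a candidate within $C\nu^{-1/3}$ of $\theta_j$.

*(b) Each oracle forms many matrices.* Call an epoch *rich* for $j$ if $|u_{jt}|\le1$ at $\sqrt n/\nu^6$ or more of its dates. By Lemma A.2(4), the sample contains at least $\sqrt n/\log n$ such visits w.p.a.1. Epochs that are not rich account for at most $\sqrt n/\nu^2$ of them, and discarded dates for at most $\nu^4$. On $\mathcal E$, no epoch has more than $\sqrt n\log^2n/\nu^2$. So w.p.a.1 at least $\nu^2/(2\log^3n)$ epochs are rich for $j$.

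Fix an epoch, and continue the walk and the errors indefinitely. Let $\sigma_1$ be the first visit of $u_{jt}$ to $[-1,1]$ from the start of the epoch, and let $\sigma_{i+1}$ be the first visit not before $\sigma_i+\nu T$. On $\mathcal E$, the number of the $\sigma_i$ in a rich epoch is at least
$$\frac{\sqrt n}{\nu^6\sqrt{\nu T}\log^2n}\asymp\frac{d\nu^{7/2}}{\sqrt q\log^2n},$$
which exceeds $d\nu^3+1$.

The oracle statistic $Y_{\sigma_i}$ is determined by time $\sigma_{i+1}$. By Theorem 2.1(2), $|Y_{\sigma_i}|>\tau$ with conditional probability at least $e^{-C\sqrt{\log n}}$, given the history of $(u_{jt},e_t)$ up to $\sigma_i$. The number of successes among $i\le d\nu^3$ therefore dominates a binomial variable with mean at least $2m+2$. It exceeds $m$ except with probability at most $e^{-m/4}$.

Step 2 selects a largest possible set of $\nu T$–separated flags. A union bound over the epochs shows that w.p.a.1 the $j$-th oracle forms a matrix in every epoch rich for $j$.

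*(c) Few epochs are shared.* Call an epoch *shared* if two different indices both enter $[-\log^2n,\log^2n]$ during it. On $\mathcal E$, this can happen in $(b\ell,(b+1)\ell]$, $b\ge1$, only if both indices are at most $2\sqrt\ell\log^2n$ in absolute value at date $b\ell$. Their joint density at that date is at most $C/(b\ell)$, so the probability is at most $C\log^4n/b$. Summing over $b$, w.p.a.1 there are at most $\log^6n$ shared epochs.

*(d) Conclusion.* In an epoch that is not shared, the responses coincide with those of one oracle. If the epoch is rich for $j$, this is the $j$-th oracle. By (a)–(c), each $\theta_j$ has at least $\nu$ candidates within $C\nu^{-1/3}$ of it, and these are popular.

Conversely, among the $\nu$ neighbours of a popular candidate, at least one comes from an epoch that is not shared. Every popular candidate is thus within $2\nu^{-1/4}$ of some $\theta_j$. Since the $\theta_j$ are separated, Step 3 returns exactly one vector for each.

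Under $\mathbb Q$, the $z_i$ are i.i.d. $N(0,I_d)$ given $y$. Hence $\|M\|_{op}\le C/\nu$ in every epoch w.p.a.1, and there is no candidate. ∎

**Proof of Corollary 4.1.** Choose $r$ with $d\nu^{-r/3}\to0$. If $M_*$ satisfies (B.3), the sum of the singular values of $F-\theta\theta^\top$ is at most $C\nu^{-1/3}+d\nu^{-r/3}\to0$. The event that no matrix is formed has probability $o(1)$, and on it $F=0$.

The remaining event has probability $O(n^{-5})$. Every $(\theta^\top z_i)^2$ is at most $\max_{s<t}(u_t-u_s)^2/(t-s)$, and the orthogonal parts of the $z_i$ are conditionally standard normal. So each fixed moment of $\|M_*\|_{op}$ is bounded by a power of $\log n$. By the Cauchy–Schwarz inequality, this event contributes at most $d^2n^{-5/2}\log^Cn\to0$ to either mean square.

Under $\mathbb Q$, the tail bound in Vershynin (2018, Theorem 4.6.1) gives $\mathbb E\|M_*\|_{op}^{2r}\le C\nu^{-2r}$. Hence $\mathbb E(\operatorname{tr}F)^2\le Cd^2\nu^{-2r}\to0$. ∎

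**Proof of Theorem 4.2.** Let $W$ be the $n\times d$ matrix with rows $w_t^\top$. Polynomials in $x$ are polynomials in $W$ of the same degree. Write $\mathbb E_0$ for expectation over a standard normal $W$ with $y$ held fixed.

Take $S$ and $\mathcal G$ from Lemma A.3, and fix a value of $S$ in $\mathcal G$. Given $S$, the vector $\theta$ is still uniform and independent of $\omega=W\theta$, and the part of $W$ orthogonal to $\theta$ is still standard normal. Put
$$\Lambda_{\theta,k}=\sum_{|\mathbf a|=k}\mathbb E[\mathsf h_{\mathbf a}(\omega)\mid S]\,\mathsf h_{\mathbf a}(W\theta).$$
If $G$ is a polynomial in $W$, then $\mathbb E_0[G\mid W\theta]$ is a polynomial in $W\theta$ of no higher degree. Expanding it in the Hermite basis gives
$$\mathbb E_{\mathbb P}[G\mid S,\theta]=\sum_{k\le\deg G}\mathbb E_0[G_k\Lambda_{\theta,k}],\tag{B.4}$$
where $G_k$ is the level $k$ part of $G$.

For unit vectors $\theta$ and $\tilde\theta$, we have $\mathbb E_0[\Lambda_{\theta,k}\Lambda_{\tilde\theta,k}]=(\theta^\top\tilde\theta)^k\lambda_k$. For independent uniform vectors and even $k$,
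$$\mathbb E(\theta^\top\tilde\theta)^k\le(k/d)^{k/2},\qquad\mathbb E(\theta^\top\tilde\theta)^{k+2}=\frac{k+1}{d+k}\,\mathbb E(\theta^\top\tilde\theta)^k .$$
Let $\Gamma_k=\mathbb E_0(\mathbb E_\theta\Lambda_{\theta,k})^2$. Then $\Gamma_0=1$, $\Gamma_k=0$ for odd $k$, and by Lemma A.3,
$$\Gamma_k\le\big\{C\log^{20}n\cdot\max(k/d,\,n^{-\delta})\big\}^{k/2},\qquad k\ge1.\tag{B.5}$$

(1) For $D\le d/\log^{21}n$, (B.5) gives $\sum_{k=1}^D\Gamma_k\le C/\log n$. Assume without loss of generality that $\mathbb E_{\mathbb Q}F=0$, and let $\bar F(y)=\mathbb E_0F$. By (B.4) and the Cauchy–Schwarz inequality, on $\mathcal G$,
$$|\mathbb E_{\mathbb P}[F\mid S]-\bar F(y)|\le C(\log n)^{-1/2}(\mathbb E_0F^2)^{1/2}.$$
The law of $y$ is the same under $\mathbb P$ and $\mathbb Q$. Therefore $\mathbb E\bar F=0$, and
$$|\mathbb E_{\mathbb P}[F1_{\mathcal G}]|\le\{C(\log n)^{-1/2}+\mathbb P(\mathcal G^c)^{1/2}\}(\operatorname{Var}_{\mathbb Q}F)^{1/2}.$$
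Also,
$$|\mathbb E_{\mathbb P}[F1_{\mathcal G}]-\mathbb P(\mathcal G)\mathbb E_{\mathbb P}F|\le\mathbb P(\mathcal G^c)^{1/2}(\operatorname{Var}_{\mathbb P}F)^{1/2}.$$
Since $\mathbb P(\mathcal G)\to1$, these two bounds prove (1).

(2) We may take $D=\lfloor n^{\delta/4}\rfloor$. As $\delta<4\alpha/5$, (B.5) gives $D^{k/2}\Gamma_k^{1/2}\le n^{-ck}$ for $1\le k\le2D$. For the fixed value of $S$, rescale $F$ so that $\mathbb E_0\|F\|^2=1$. By (B.4) and (C5) below, applied to $G=\|F\|^2$,
$$\mathbb E_{\mathbb P}[\|F\|^2\mid S]\ge1-e^2\sum_{k=1}^{2D}D^{k/2}\Gamma_k^{1/2}\ge\frac12 .$$

Let $\vartheta$ denote $\theta$ or $\theta\theta^\top$, according to the shape of $F$. Then $\langle F,\vartheta\rangle^2=\langle F\otimes F,\vartheta\otimes\vartheta\rangle$. Moreover, for even $k$,
$$\mathbb E_0\big\|\mathbb E_\theta[\vartheta\otimes\vartheta\,\Lambda_{\theta,k}]\big\|^2\le\mathbb E(\theta^\top\tilde\theta)^{k+2}\lambda_k\le\frac{k+1}d\,\Gamma_k,$$
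while the left side vanishes for odd $k$. By (B.4) and (C5), now applied to $G=F\otimes F$,
$$\mathbb E_{\mathbb P}[\langle F,\vartheta\rangle^2\mid S]\le e^2\sum_{k=0}^{2D}D^{k/2}\Big(\frac{k+1}d\Gamma_k\Big)^{1/2}\le\frac C{\sqrt d}.$$
Undoing the rescaling and integrating over $\mathcal G$, we obtain
$$\mathbb E_{\mathbb P}[\langle F,\vartheta\rangle^21_{\mathcal G}]\le Cd^{-1/2}\,\mathbb E_{\mathbb P}\|F\|^2\to0 .$$
Since $\mathbb P(\mathcal G)\to1$, (2) follows. ∎

**Proof of Theorem 4.3.** Under both laws, $y_t=\gamma g(u_t)+e_t$. Here $u_t=x_t^\top\theta$ under $\mathbb P$, while $u_t$ is an independent walk under $\mathbb Q$. Write $g_{vt}=g(x_t^\top v)$, and condition on $x$ and $u$. Hoeffding's inequality and a union bound show that w.p.a.1, for all $v\in\mathcal V$,
$$\Big|\sum_tg_{vt}\{\psi(y_t)-\Psi(\gamma g(u_t))\}\Big|\le C\Big(d\log n\sum_tg_{vt}^2\Big)^{1/2}\le\frac{a_2\gamma}4\sum_tg_{vt}^2+\frac{Cd\log n}\gamma .$$

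Under $\mathbb P$, call $v$ *far* if $\Delta(v,\theta)>1/\log n$. Under $\mathbb Q$, call every $v$ far. Lemma A.2(3) with $\eta=Cd\log n$ shows that w.p.a.1, $\sum_t|g_{vt}g(u_t)|\le Cd\log^3n$ for all far $v\in\mathcal V$. For these $v$,
$$J(v)\le C\gamma d\log^3n+Cd\log n/\gamma=o(\gamma\sqrt n/\log n).$$

Under $\mathbb P$, we have $\max_t\|x_t\|\le n$ w.p.a.1. The net point $v$ nearest to $\theta$ then has $g_{vt}=g(u_t)+O(1/n)$. Since $\Psi(s)=a_2s(1+o(1))$ as $s\to0$,
$$J(v)\ge\frac{a_2\gamma}5\sum_tg^2(u_t)-o(\gamma\sqrt n/\log n).$$
By Lemma A.2(4), this exceeds $\gamma\sqrt n/\log n$ w.p.a.1. All the claims follow. ∎

**Proof of Corollary 4.2.** Let $\psi$ be the function $-f'/f$, truncated at $\pm b$ and then centred. As $b\to\infty$, both $a_1$ and $a_2$ tend to $\mathcal I$. If $\beta>1$, then (2.3) shows that Assumption 3.2 holds for large $b$. If $\beta<1$, Assumption 3.3(iii) holds. In that case Theorem 4.3 applies too, because $\gamma^2\asymp1/\log n$ and $\alpha<1/2$. ∎

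## Appendix C. Preliminaries on Hermite expansions

Let $\|\cdot\|_b$ be the $L^b$ norm under the standard normal law on $\mathbb R^N$. The Ornstein–Uhlenbeck operator $\mathsf T_\varrho$ preserves positivity and multiplies the level $k$ part of a function by $\varrho^k$. We use Nelson's hypercontractive inequality in two forms (Janson, 1997, Chapter 5):

- $\|\mathsf T_{\sqrt r}G\|_2\le\|G\|_{1+r}$ for $0\le r\le1$;
- $\|G\|_b\le(b-1)^{D/2}\|G\|_2$ for $b\ge2$, if $G$ is a polynomial of degree at most $D$.

**(C1)** The function $\Phi$ is multiplicative over product laws. If $\Pi$ is invariant under $\zeta\mapsto-\zeta$, then $\lambda_k(\Pi)=0$ for odd $k$. Both facts follow from the definition.

**(C2)** If $OO^\top=I$, passing from the law of $\zeta$ to the law of $O\zeta$ does not increase $\lambda_k$. Indeed, the functions $\mathsf h_{\mathbf a}(O\zeta)$ with $|\mathbf a|=k$ are orthonormal and of level $k$, so Bessel's inequality applies.

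**(C3)** Let $0<\varrho<1$. The Mehler kernel $\mathcal M_\varrho(\zeta,\tilde\zeta)$ is the density of a pair of standard normal vectors with coordinatewise correlation $\varrho$, relative to an independent pair. It is positive and factorizes over coordinates.

Let $G_\varrho=\int\mathcal M_{\sqrt\varrho}(\zeta,\cdot)\,\Pi(d\zeta)$. This is a probability density with respect to the standard normal law, and its Hermite coefficients are $\varrho^{|\mathbf a|/2}\int\mathsf h_{\mathbf a}\,d\Pi$. By the semigroup property and Parseval's identity,
$$\Phi_\Pi(\varrho)=\|G_\varrho\|_2^2=\iint\mathcal M_\varrho\,d\Pi\,d\Pi$$
whenever the last integral is finite.

**(C4)** In that case, $\Phi_\Pi(r\varrho)\le\Phi_\Pi(\varrho)^{2r}$ for $0<r\le1$. Indeed, since $\|G_\varrho\|_1=1\le\|G_\varrho\|_2$, Nelson's and Hölder's inequalities give
$$\Phi_\Pi(r\varrho)=\|\mathsf T_{\sqrt r}G_\varrho\|_2^2\le\|G_\varrho\|_{1+r}^2\le\|G_\varrho\|_2^{4r/(1+r)}\le\Phi_\Pi(\varrho)^{2r}.$$

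**(C5)** Let $F=(F_i)$ be a vector of polynomials of degree at most $D\ge1$, with $\sum_i\|F_i\|_2^2=1$. Let $G$ be $\|F\|^2$ or $F\otimes F$. Then $\|G_k\|_2\le e^2D^{k/2}$.

To see this, take $r=1/D$. The pointwise norm of $\mathsf T_{\sqrt r}G$ is at most $\mathsf T_{\sqrt r}\sum_iF_i^2$. Hence
$$r^{k/2}\|G_k\|_2\le\Big\|\sum_iF_i^2\Big\|_{1+r}\le\sum_i\|F_i\|_{2+2r}^2\le(1+2r)^D\le e^2 .$$

## Appendix D. Proofs of Lemmas

**Proof of Lemma A.1.** The $v$–step transition density is $\pi_v\{1-\delta_v(z,z')\}$. Since $1-e^{-s^2}\le|s|$,
$$0\le\delta_v(z,z')\le C(1+\|z\|)(1+\|z'\|)/\sqrt v .$$
Expand $\prod_i(1-\delta_{v_i})$ as a sum over subsets $A$ of the steps. The empty set gives the main term.

For a nonempty $A$, each variable that is not an endpoint of a step in $A$ integrates to $\int\phi_i$. There are at most $2|A|$ other variables. Each carries a weight of at most $(1+\|z\|)^2$, and so contributes at most $Bb_i$. The term is therefore bounded by $\prod_ib_i\pi_{v_i}\prod_{i\in A}(CB^2/\sqrt{v_i})$. Summing over $A$ proves the lemma. ∎

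**Proof of Lemma A.2.** We use Khasminskii's argument. Suppose that $X_t\ge0$ is adapted and $\sum_{t\ge s}\mathbb E[X_t\mid\mathcal F_s]\le B$ for all $s$. Ordering the dates gives $\mathbb E(\sum_tX_t)^k\le k!B^k$, and hence $\mathbb P(\sum_tX_t>2B\eta)\le2e^{-\eta}$.

(1) The bound on increments follows from Gaussian tails. The $v$–step density is at most $v^{-1/2}$, so the count is covered by $B=C\sqrt{t-s}$. Take a union bound over $s$ and $t$.

(2) Block $b\ge1$ is visited only if $|u_{bL}|\le1+\max_{v\le L}|u_{bL+v}-u_{bL}|$. The maximum is independent of $u_{bL}$ and has mean at most $C\sqrt L$. The probability is thus at most $C/\sqrt b$, and we sum over $b$.

(3) The $v$–step density of the pair is at most $1/(v\sqrt{1-\varrho^2})$, so we may take $B=C\log n/\sqrt{1-\varrho^2}$.

(4) The limit is $\int\phi$ times the local time of Brownian motion at zero over $[0,1]$; see Jeganathan (2004). ∎

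**Proof of Lemma A.3.** Choose $\epsilon>0$ so small that $\beta_n\le1-\epsilon$ eventually and $(1-2\alpha)(1+\epsilon/2)<1$. Put
$$L=\lceil(n/d^2)^{1+\epsilon/2}\rceil\le n,\qquad\delta=\epsilon(1-2\alpha)/5 .$$
Then $\delta<4\alpha/5$ and $\sqrt{n/L}=o(dn^{-\delta})$. Note also that $\gamma\to0$. Write $u_t=\omega_1+\dots+\omega_t$.

*(a) Cutting the path.* Let $\varphi$ be the standard normal density, let $c_0=\varphi(2)$, and let the $U_t$ be independent uniform variables on $[0,1]$. Call $t$ a *renewal* if
$$|u_{t-1}|\le1,\qquad|u_t|\le1,\qquad U_t\le c_0/\varphi(\omega_t).$$
Given the past with $|u_{t-1}|\le1$, a renewal occurs with probability $2c_0$. Given that it occurs, $u_t$ is uniform on $[-1,1]$ and independent of the past.

Let $t_0=0$, and let $t_{i+1}$ be the first renewal not before $t_i+L$, as long as this is at most $n$. These cuts divide the dates into pieces $[t_i,t_{i+1})$, with the last piece ending at $n$. By Lemma A.2(2), w.p.a.1 the number of pieces is at most $dn^{-\delta}$.

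Call a piece *tame* if the sum of $g^2(u_t)$ over its dates $t\ge t_i+L$ is at most $\log^9n$. We claim that w.p.a.1 all pieces are tame. Let $b=\lceil\log^2n\rceil$. A visit to $[-b,b]$ is followed $b^2+1$ steps later by a renewal with conditional probability at least $c/b$. Starting from any given date, take successive visits separated by at least $b^2+1$ steps. The probability that the first $b^2$ of them all fail in this sense is at most $e^{-cb}$.

By a union bound over the starting date, w.p.a.1 every stretch without renewals contains at most $4b^4$ visits to $[-b,b]$. Dates with $|u_t|>b$ contribute at most $Cne^{-cb}$ in total. The dates $t\ge t_i+L$ of a piece contain no renewal, so the claim follows.

Let $S$ consist of $y$, the cuts, and the indicators of tameness.

*(b) Product structure.* For a given piece, let $\mathsf P$ be the law of a Gaussian random walk started uniformly on $[-1,1]$, or at 0 for the first piece. Let $\varpi(u)\in[0,1]$ be the conditional probability, given the path $u$ on the piece, that the piece ends where it does and is tame. Define
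$$Z(u)=\prod_t\frac{f(y_t-\gamma g(u_t))}{f(y_t)},\qquad\bar Z=\int Z\varpi\,d\mathsf P,$$
where the product runs over the observations in the piece.

By the renewal property, the joint law of the path and $S$ factorizes over the pieces. Given $S$, the pieces are therefore independent, and a tame piece has law $Z\varpi\,d\mathsf P/\bar Z$. Since $g$ is even, this law is invariant under $u\mapsto-u$.

Assign to piece $i$ the coordinates
$$\zeta^{(i)}=\big(\sqrt2\,u_{t_i},\ \omega_{t_i+1},\dots,\omega_{t_{i+1}-1},\ -\sqrt2\,u_{t_{i+1}-1}\big),$$
omitting the first entry for the first piece and the last entry for the last piece. At a cut, $\omega_{t_i}$ equals the sum of the two adjacent end coordinates divided by $\sqrt2$. So $\omega=O\zeta$ with $OO^\top=I$, where $\zeta$ stacks the $\zeta^{(i)}$.

Let $\Pi_i$ be the conditional law of $\zeta^{(i)}$ given $S$. By (C1) and (C2), the conditional law of $\omega$ satisfies
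$$\Phi(\varrho)\le\prod_i\Phi_{\Pi_i}(\varrho).\tag{D.1}$$
When all pieces are tame, the odd levels of this law and of each $\Pi_i$ vanish.

*(c) A crude bound for one piece.* Fix $\varrho_0>0$ with $(1-\epsilon/2)/\sqrt{1-\varrho_0^2}<1$. Let $\mathsf E_{\varrho_0}$ refer to two walks $u,\tilde u$ whose increments have correlation $\varrho_0$ and whose starting points are drawn independently as under $\mathsf P$.

The two end coordinates of a piece are bounded by $\sqrt2$, so their Mehler factors are bounded by a constant. The remaining factors turn $\mathsf P\otimes\mathsf P$ into the law of the correlated pair. By (C3), a tame piece satisfies
$$\Phi_{\Pi_i}(\varrho_0)\le CA/\bar Z^2,\qquad A=\mathsf E_{\varrho_0}[Z(u)\varpi(u)Z(\tilde u)\varpi(\tilde u)].$$

Let $\mathbb E_f$ denote expectation when the responses are i.i.d. with density $f$. Then
$$\mathbb E_fA=\mathsf E_{\varrho_0}\Big[\varpi(u)\varpi(\tilde u)\prod_t\{1+\phi(u_t,\tilde u_t)\}\Big].$$
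Here $\phi(u,\tilde u)$ is the inner product in $L^2(f)$ of $f(\cdot-\gamma g(u))/f-1$ and $f(\cdot-\gamma g(\tilde u))/f-1$, and $1+\phi\ge0$. Assumption 3.3(ii) gives
$$|\phi(u,\tilde u)|\le C\gamma^2|g(u)g(\tilde u)|,\qquad \bar\phi\equiv\iint\phi=\mathcal I\gamma^2\Big(\int g\Big)^2(1+o(1)).$$

When both paths are tame, the factors with $t\ge t_i+L$ have product at most $\exp(C\log^9n)$. The factor at $t_i$ is bounded. The remaining factors are nonnegative, so we may drop $\varpi(u)\varpi(\tilde u)$, expand their product, and apply Lemma A.1 in dimension two. Their expected product is at most
$$\sum_{k\ge0}\Big\{\frac{\bar\phi\,(\log L+C)}{2\pi\sqrt{1-\varrho_0^2}}\Big\}^k\le C,$$
because $\bar\phi\log L/(2\pi)\le(1-\epsilon)(1+\epsilon/2)+o(1)$. This is the only place where the value of the threshold is used. We conclude that $\mathbb E_fA\le\exp(C\log^9n)$.

Now condition on a piece starting at a given date. There are at most $n+1$ ways in which it can end. For each, $\bar Z$ is the density of its responses with respect to $\mathbb E_f$, on the event that the piece ends in that way and is tame. Separate the cases $\bar Z<n^{-3}$ and $\bar Z\ge n^{-3}$, and use Markov's inequality in the second. The probability that the piece is tame and $\Phi_{\Pi_i}(\varrho_0)>\exp(\log^{10}n)$ is then at most
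$$(n+1)\big\{n^{-3}+Cn^3\exp(C\log^9n-\log^{10}n)\big\}=O(n^{-2}).$$

Let $\mathcal G$ be the event that there are at most $dn^{-\delta}$ pieces, all tame and all with $\Phi_{\Pi_i}(\varrho_0)\le\exp(\log^{10}n)$. This event is determined by $S$. By (a) and a union bound over starting dates, $\mathbb P(\mathcal G)\to1$.

*(d) Sharpening the bound.* Put $\varrho_1=\varrho_0/\log^{10}n$. On $\mathcal G$, (C4) gives $\Phi_{\Pi_i}(\varrho_1)\le e^2$ for every piece. Since $\lambda_0(\Pi_i)=1$ and $\lambda_1(\Pi_i)=0$,
$$\Phi_{\Pi_i}(\varrho)\le1+e^2\varrho^2/\varrho_1^2\qquad\text{for }0\le\varrho\le\varrho_1 .$$
Together with (D.1), this yields
$$\varrho^k\lambda_k\le\exp(e^2dn^{-\delta}\varrho^2/\varrho_1^2).$$
Take $\varrho^2=\varrho_1^2\min\{1,k/(dn^{-\delta})\}$. The right side is then at most $\exp(e^2k)$, and the stated bound on $\lambda_k$ follows. ∎
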